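# Gaps in Exact Control by Deletion in Schulze and Ranked Pairs Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

In exact electoral control, the chair has to use her whole budget, so an attack that succeeds with one budget may fail with a larger one. We ask how many consecutive budgets can fail after a successful one. We answer this question for control by deletion in Schulze and ranked pairs elections, in both winner models and for every fixed tie-breaking order for ranked pairs. When candidates are deleted, there are no such gaps, provided that a rival remains in the destructive case. When voters are deleted, the length of a gap is bounded in terms of the number $m$ of candidates alone, and we determine the exponent asymptotically. The longest gap has length $m^{(1/2+o(1))m^2}$ for ranked pairs and for constructive control in Schulze elections, but only $m^{(1/4+o(1))m^2}$ for destructive control in Schulze elections. Our lower bounds rest on a rigid version of McGarvey's theorem, which we derive from the anti-Hadamard matrices of Alon and Vũ.

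## 1 Introduction

The Schulze method [Schulze, 2011] and ranked pairs [Tideman, 1987] are two prominent ways of resolving cycles in majority preferences. Both have been studied extensively with regard to *electoral control*, in which a chair modifies the set of candidates or the list of votes. Her goal is *constructive* if she wants a given candidate to win, and *destructive* if she wants to prevent this.

Maushagen et al. [2024] study *exact* control for these two rules. Here the number of modifications is prescribed, for instance because a committee must have a certain size. They show by example that exactness can ruin an attack that would succeed with fewer modifications. This raises a quantitative question that, to the best of our knowledge, has not been asked before:

> If exact control succeeds with budget $\ell$, for how many of the budgets $\ell+1,\ell+2,\dots$ in a row can it fail?

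We call such a run of failures a *gap*. When voters are added or replaced, gaps are unbounded for a trivial reason: All registered voters may support the chair's favorite, and all unregistered ones the only rival. Deletion is different, because the chair can try to shrink the election while preserving its outcome. We therefore focus on deletion. Table 1 lists our results.

| | Schulze, constructive | Schulze, destructive | Ranked pairs, constructive | Ranked pairs, destructive |
|---|---|---|---|---|
| Deleting candidates | $0$ | $0$ | $0$ | $0$ |
| Deleting voters | $m^{(1/2+o(1))m^2}$ | $m^{(1/4+o(1))m^2}$ | $m^{(1/2+o(1))m^2}$ | $m^{(1/2+o(1))m^2}$ |

*Table 1: Length of the longest gap over all elections with $m$ candidates and any number of votes. Only admissible budgets count (see Section 2). All entries hold in both winner models and for every fixed tie-breaking order. The first row is Theorem 1, and the second combines Theorems 2, 4, and 5.*

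For example, there is a ranked pairs election that is won by $p$, but in which the abstention of *any* nonempty set of at most $m^{(1/2-o(1))m^2}$ voters hands the victory to one and the same rival $d$. The constant $1/2$ cannot be increased. The table also separates the two rules, although all voter control problems considered by Maushagen et al. have the same complexity for both.

**Related Work:** Constructive control goes back to Bartholdi et al. [1992], and destructive control to Hemaspaandra et al. [2007]. Erdélyi et al. [2021] studied exact variants. Fitzsimmons and Hemaspaandra [2023] classified exact control by adding voters for pure scoring rules and showed that exactness can increase the complexity. Control in Schulze or ranked pairs elections was investigated by Parkes and Xia [2012], Menton and Singh [2013], and Maushagen et al. [2024]. These papers concern the complexity of deciding a given budget, and we use none of their complexity results.

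Hemaspaandra et al. [2013] describe victories under both rules by systems of linear inequalities in order to obtain parameterized algorithms. Our upper bounds combine such descriptions with the standard argument for bounding Hilbert bases (see [Schrijver, 1986]).

The closest combinatorial work is by Alon and Vũ [1997]. Extending a construction of Håstad [1994], they found $0/1$ matrices with extremely large inverses. They used them to build regular multihypergraphs of huge degree that have no proper nonempty regular subhypergraph. We use their matrices as a black box. However, they cannot simply be copied into an election: We need a linear system of dimension $\Theta(m^2)$ whose columns are votes, and a vote carries only $O(m\log m)$ bits. We overcome this with a tensor construction, which we combine with the technique of McGarvey [1953].

## 2 Preliminaries

An *election* $(C,V)$ consists of a set $C$ of $m\ge2$ candidates and a nonempty list $V$ of $n$ unweighted votes, each a strict linear order on $C$. An *edge* is an ordered pair of distinct candidates. Its *margin* $D_V(c,d)$ is the number of votes ranking $c$ above $d$ minus the number ranking $d$ above $c$. The edges, weighted by their margins, form the *weighted majority graph*.

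**Schulze:** The *strength* of a path is the smallest margin on it, and $P(c,d)$ is the largest strength of a path from $c$ to $d$. We say that $c$ *beats* $d$ if $P(c,d)>P(d,c)$. The winners are the unbeaten candidates. Beating is transitive [Schulze, 2011], so a candidate is the unique winner if and only if this candidate beats all others.

**Ranked pairs:** Fix a *tie-breaking order*, i.e., a linear order on the edges that does not depend on the votes. If candidates are deleted, we use its restriction. Starting from the empty graph, consider all edges by decreasing margin, breaking ties by this order. Insert an edge unless it closes a cycle, in which case it is *rejected*. The result is an acyclic tournament, and its source is the winner.

In the *nonunique-winner model*, the constructive goal is that the distinguished candidate is a winner. In the *unique-winner model*, this candidate must be the only winner. In each model, the destructive goal is the negation of the constructive one. For each of these four goals and a rule $\mathcal E$, we consider the following problem.

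> **$\mathcal E$-Exact Control by Deleting Voters**
>
> **Given:** An election $(C,V)$, a distinguished candidate, and a budget $\ell$.
>
> **Question:** Can the goal be met by deleting exactly $\ell$ votes?

Exact control by deleting candidates is defined in the same way, except that the distinguished candidate cannot be deleted.

A budget $\ell\ge0$ for deleting voters is *admissible* if $\ell\le n-1$. For deleting candidates, we require $\ell\le m-1$ in the constructive case and $\ell\le m-2$ in the destructive case, since a sole candidate always wins. An admissible budget is *feasible* if the answer to the question is yes. A *gap of length $G$* consists of admissible but infeasible budgets $\ell+1,\dots,\ell+G$, where $\ell$ is feasible.

**Example 1.** Take equally many votes $a\,p\,b$ and $b\,p\,a$. All margins are zero, so $p$ is a Schulze winner. Whenever the two numbers differ, $a$ or $b$ is the unique winner. For constructive control by deleting voters in the nonunique-winner model, the feasible budgets are thus the even ones, and all gaps have length one.

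## 3 Exact Control by Deleting Candidates Has No Gaps

To use up a budget, Maushagen et al. [2024, Lemmas 1 and 2] pad an election with bottom-ranked dummy candidates. We first show that for deletion alone, such padding is never needed under our two rules.

**Theorem 1.** *In both winner models, exact constructive and exact destructive control by deleting candidates have no gaps of positive length for Schulze and for ranked pairs with a fixed tie-breaking order.*

*Proof.* Suppose that the goal is met and that one more deletion is admissible. It suffices to find a candidate whose deletion preserves the goal.

For ranked pairs, we use its well-known local independence of irrelevant alternatives. The source and the sink of the final tournament are never inner vertices of a path of inserted edges. By induction over the edges, deleting either of them changes no decision on the remaining edges. In the constructive case, we delete the sink. In the destructive case, we do the same unless the sink is the distinguished candidate. If it is, we delete the source, and the distinguished candidate remains the sink among at least two candidates.

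Next, let $p$ be a Schulze winner, or the unique one. Grow a spanning tree from $p$ by repeatedly adding a heaviest edge that leaves the current tree. Until a candidate $c$ has joined, some edge of a strongest path from $p$ to $c$ leaves the tree. Hence the tree path to $c$ has strength $P(p,c)$. Deleting the candidate who joined last preserves all remaining values $P(p,c)$ and increases no value $P(c,p)$.

Finally, suppose that the destructive goal for $d$ is met under Schulze. Then there is a *rival* $c\neq d$ with $P(c,d)>P(d,c)$, or with $P(c,d)\ge P(d,c)$ in the unique-winner model. Let $t=P(c,d)$, and let $c=c_0,\dots,c_j=d$ be a path of strength $t$ with as few edges as possible. If some candidate is not on this path, we can delete that candidate.

Otherwise, $j\ge2$. By minimality, every edge $(c_i,c_{i'})$ with $i'>i+1$ has margin less than $t$. In particular, $t\ge P(d,c)\ge D_V(d,c)>-t$, so $t>0$. Delete $c_{j-2}$. All remaining edges into $c_{j-1}$ have margin less than $t$, including the edge from $d$, whose margin is at most $-t$. Since $D_V(c_{j-1},d)\ge t$, candidate $c_{j-1}$ now beats $d$. ∎

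## 4 Exact Control by Deleting Voters Has Bounded Gaps

In this section, we prove the upper bounds in the second row of Table 1.

**Theorem 2.** *In both winner models, every gap of exact control by deleting voters has length at most $m^{(1/2+o(1))m^2}$ for Schulze and for ranked pairs with a fixed tie-breaking order. For destructive control in Schulze elections, it has length at most $m^{(1/4+o(1))m^2}$.*

Let $F$ be a set of $f\ge1$ unordered pairs of candidates. Two lists of votes *agree on $F$* if they order the margins of the corresponding $2f$ edges in the same way, including ties. Define
$$B(f)=m!\,(f+1)\,f^{f/2}.$$

**Lemma 1.** *From every list $W$ of more than $2fB(f)$ votes, one can delete at least one and at most $B(f)$ votes such that the remaining list agrees with $W$ on $F$.*

*Proof.* View lists as vectors of multiplicities in $\mathbb R^{m!}$. Sort the $2f$ edges as $e_1,\dots,e_{2f}$ by decreasing margin in $W$, and let
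$$\varphi_i(x)=\tfrac12\bigl(D_x(e_i)-D_x(e_{i+1})\bigr)\qquad(1\le i<2f).$$
These linear forms have coefficients in $\{0,\pm1\}$ and span a space of dimension at most $f$. Let $K$ be the cone of all $x\ge0$ such that $\varphi_i(x)\ge0$ for all $i$, with equality whenever $\varphi_i(W)=0$.

An extreme ray of $K$ with support of size $s$ is determined on its support by $s-1\le f$ linearly independent equations $\varphi_i=0$. By Cramer's rule and Hadamard's inequality, it has an integer generator of $\ell_1$-norm at most $(f+1)f^{f/2}$.

By Carathéodory's theorem, each point of $K$ is a nonnegative combination of at most $m!$ of these generators. If an integer point has norm greater than $B(f)$, then some coefficient exceeds one. Subtracting that generator leaves a nonzero integer point of $K$. Repeating this, we write $W$ as a sum of nonzero integer points of $K$, each of norm at most $B(f)$.

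There are more than $2f$ summands. For each $i$ with $\varphi_i(W)>0$, mark one summand on which $\varphi_i$ is positive. Deleting an unmarked summand preserves the sign of every $\varphi_i$. ∎

*Proof of Theorem 2.* Let $\ell$ be feasible, and let $W$ be a list that remains after a successful deletion. Suppose that every list agreeing with $W$ on $F$ meets the goal. If $|W|\le2fB(f)$, then fewer than $2fB(f)$ admissible budgets exceed $\ell$. Otherwise, by Lemma 1, one of the next $B(f)$ budgets is feasible. In both cases, a gap after $\ell$ has length at most $2fB(f)$.

Under both rules, the winners depend only on the order of the margins. We may therefore let $F$ consist of all $\binom m2$ pairs, which gives the first bound.

For destructive control against $d$ in a Schulze election, fewer pairs suffice. Let $c$ be a rival of $d$ in $(C,W)$, and fix a strongest path $Q$ from $c$ to $d$. Let $X$ consist of $d$ and all candidates reachable from $d$ along edges of margin greater than $P(d,c)$. Then $c\notin X$, and every edge of $Q$ is heavier than every edge leaving $X$ (at least as heavy, in the unique-winner model).

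These comparisons alone guarantee that $c$ is a rival, since every path from $d$ to $c$ leaves $X$. They involve at most $m^2/4+m$ pairs, which gives the second bound. ∎

The same argument bounds the gaps of the maximin rule by $m^{O(m)}$. There it suffices to put into $F$ all pairs containing one suitable candidate, together with one worst pair for every other candidate. A quadratic exponent is thus not common to all Condorcet-consistent rules.

## 5 A Rigid Version of McGarvey's Theorem

McGarvey's construction realizes prescribed margins, but many of its votes can be deleted without harm. We need lists in which every small deletion upsets one of a prescribed set of comparisons between margins.

From now on, $m$ is sufficiently large. Let
$$g=2\lfloor\log_2m\rfloor,\qquad k=\lfloor m/(g+1)\rfloor,\qquad J=g+g^3.$$
We choose disjoint *groups* $A_1,\dots,A_g$ of $k+1$ candidates each. We also set up *tests* $\tau=2,\dots,J$. Each test has two candidates $r_\tau,r'_\tau$ of its own, a *reference* edge $\rho_\tau=(r_\tau,r'_\tau)$, and a set $X_\tau\times Y_\tau$ of *sensor* edges:

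- For $\tau\le g$, let $X_\tau=A_\tau$ and $Y_\tau=A_1\cup\dots\cup A_{\tau-1}$.
- For $\tau>g$, let $X_\tau=\{x_\tau\}$ and $Y_\tau=\{y_\tau\}$, where $x_\tau$ and $y_\tau$ are two further candidates of its own. We call these the *single tests*.

This uses at most $m-m/(g+1)+O(\log^3m)$ candidates. The others are *idle*, and we name three of them $p$, $d$, and $z$.

For a list $W$ and a sensor $e$ of test $\tau$, the *lead* at $e$ is the integer
$$\delta_W(e)=\tfrac12\bigl(D_W(\rho_\tau)-D_W(e)\bigr).$$
The lead vector $\delta_W$ is the sum of the lead vectors of the votes in $W$.

A *block* is a set of sensors $A_j\times A_i$ with $i<j$. We regard it as the set of cells of a matrix whose rows and columns are numbered $0,\dots,k$. Given a set $\mathcal B$ of blocks, a sensor is *live* if it lies in a block of $\mathcal B$ or belongs to a single test.

A *skeleton* $w$ assigns to each edge an integer weight of absolute value at most $m$, such that $w(a,b)=-w(b,a)$ and each sensor has the same weight as its reference. A list $W$ *follows* $w$ if $w(e)>w(e')$ implies $D_W(e)>D_W(e')$ for all edges $e,e'$.

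**Theorem 3.** *For all sufficiently large $m$ and every nonempty set $\mathcal B$ of blocks, there is an integer $G=k^{(1+o(1))|\mathcal B|k^2}$ with the following property. Let $w$ be a skeleton, and let $\sigma$ assign $0$ or $1$ to each live sensor and $0$ to every other sensor. Then there are arbitrarily long lists $V$ such that:*

*(a) $\delta_V=\sigma$, and references of equal weight have equal margins in $V$.*

*(b) Every list obtained from $V$ by deleting at most $G$ votes follows $w$.*

*(c) Every list $W$ obtained from $V$ by deleting at least one and at most $G$ votes has a live sensor $e$ with $\delta_W(e)<\sigma(e)$.*

The proof needs three lemmas. The first provides a linear system all of whose nonzero integer solutions are huge. It relies on the following result.

**Fact** [Alon and Vũ, 1997]**.** *The largest absolute value of an entry of $M^{-1}$, over all invertible $k\times k$ matrices $M$ with entries in $\{0,1\}$, is $k^{(1/2+o(1))k}$.*

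A *staircase* is a $0/1$ matrix whose row supports form a chain under inclusion. A *signed staircase* is a staircase or its negative.

**Lemma 2.** *There is a homogeneous linear system that consists of one "cell equation" for each cell of each block in $\mathcal B$ and fewer than $g^2$ "side equations," has all coefficients in $\{0,\pm1\}$, and satisfies the following.*

*(i) The coefficients of each variable in the cell equations form a signed staircase in one block and vanish in all other blocks.*

*(ii) The system has a nonzero integer solution. For some integer $G=k^{(1+o(1))|\mathcal B|k^2}$, every such solution has an entry of absolute value greater than $G$.*

*Proof.* Take an extremal matrix $M$ from the Fact. Permute its rows and columns so that $\alpha=(M^{-1})_{11}$ satisfies $|\alpha|=k^{(1/2+o(1))k}$. Let $\widehat M$ be obtained from $M$ by adding $(1,0,\dots,0)$ as row $0$.

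Each block of $\mathcal B$ has its own variables: the entries of a $k\times k$ matrix $Z$, the variables $s_2,\dots,s_{k+1}$ and $t_2,\dots,t_{k+1}$, and three variables $R_{00},R_{01},R_{10}$. We complete the last three to a matrix $R$ with indices $0,\dots,k$ by setting
$$R_{1j}=s_j,\quad R_{0j}=s_j+s_{j+1},\quad R_{j1}=t_j,\quad R_{j0}=t_j+t_{j+1}\qquad(2\le j\le k)$$
and letting all other entries be zero. The cell equations of the block are the entries of
$$\widehat MZ\widehat M^{\top}-R=0.\tag{1}$$

The coefficient matrix of $Z_{ij}$ is the outer product of two $0/1$ vectors, so it is a staircase. The variable $s_j$ occurs in cell $(0,j-1)$ if $j\ge3$, and in cells $(0,j)$ and $(1,j)$ if $j\le k$. These cells form a staircase, as do the transposed cells for $t_j$. Each remaining variable occurs in just one cell. This proves (i).

Let $R'$ be $R$ without row $0$ and column $0$. The equations of (1) outside row $0$ and column $0$ say that $Z=M^{-1}R'(M^{-1})^\top$. After this substitution, the equation in cell $(0,j)$, for $j\ge2$, becomes
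$$s_j+s_{j+1}=\sum_{i=1}^k(M^{-1})_{1i}R_{ij}=\alpha s_j.$$
Symmetrically, cell $(j,0)$ gives $t_j+t_{j+1}=\alpha t_j$. The last three equations merely determine $R_{00}$, $R_{01}$, and $R_{10}$. Hence each choice of $s_2$ and $t_2$ extends to exactly one solution of (1), and this solution satisfies
$$s_{k+1}=(\alpha-1)^{k-1}s_2,\qquad t_{k+1}=(\alpha-1)^{k-1}t_2.$$

Now order the blocks of $\mathcal B$. As side equations, we require that $t_2=s_{k+1}$ within each block, and that $s_2$ of each block but the first equals $t_{k+1}$ of the preceding block.

The solutions form a rational line, parameterized by the first $s_2$. In a nonzero integer solution, this variable has absolute value at least one. The last $t_{k+1}$ then has absolute value at least $|\alpha-1|^{2(k-1)|\mathcal B|}$. Let $G$ be the largest integer strictly below this number. ∎

The other two lemmas turn columns of the system into votes. Their proofs are deferred to the appendix.

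**Lemma 3.** *Let $\lambda$ be a vector with entries in $\{0,\pm1\}$, indexed by the sensors. If $\lambda$ is a signed staircase on one block and vanishes on all other blocks, then it is the lead vector of a single vote.*

We partition the unordered pairs of candidates into *classes* of edges. The reference and the sensors of each test form one class. Every other pair, oriented arbitrarily, is a class of its own. A single test is *active* for a vector $\lambda$ if $\lambda$ is nonzero at its sensor.

**Lemma 4.** *Let $\lambda$ be a vector with entries in $\{0,\pm1\}$, indexed by the sensors, that vanishes on all blocks. There are two votes, each with lead vector $\lambda$, whose joint margins are as follows: For each active test with sensor $e$, they are $2\lambda(e)$ on the reference and $-2\lambda(e)$ on $e$. On all other pairs of candidates, they are zero.*

*Moreover, let $K$ be a class that involves no candidate of an active test. Without changing their lead vectors, the two votes can be altered so as to add $2$ to all margins in $K$, or to subtract $2$ from all of them, while leaving all other classes unchanged.*

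*Proof of Theorem 3.* We extend the system of Lemma 2, turn a solution into a list of votes, and then adjust the margins.

**Extending the system.** Call the variables of Lemma 2 *block variables*. By replacing some variables with their negatives, we may assume that there is a nonnegative nonzero solution. We introduce variables $q_0,\dots,q_3$ and add the following side equations:

1. the sum of all cell equations, which we call the *checksum*;
2. $q_0=2m^3\cdot(\text{sum of all block variables})$;
3. $q_1=q_0$, $\;q_2=q_0$, and $q_3=q_0$.

The first two have coefficients of absolute value less than $2^b$, for some $b=O(\log m)$. We replace each of them as follows. Write it as $\sum_\xi c_\xi\xi=0$, where $\xi$ ranges over the variables, and expand $c_\xi=\sum_{i<b}2^ic_{\xi,i}$ with $c_{\xi,i}\in\{0,\pm1\}$. Using new variables $u_i,u'_i$ for $0\le i<b$ and the constants $u_b=u'_b=0$, we require
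$$u_i=u_{i+1}+u'_{i+1}+\sum_\xi c_{\xi,i}\,\xi,\qquad u'_i=u_i,\qquad u_0=0.$$
These equations determine the new variables, and they are solvable exactly if the replaced equation holds.

There are now $O(g^2)$ side equations, all with coefficients in $\{0,\pm1\}$. The integer solutions of the extended system are exactly the unique extensions of the integer solutions of the original one. After negating some of the variables $u_i,u'_i$, we obtain a nonnegative nonzero integer solution $\nu^*$. By scaling, we make all its entries even and their sum as large as we wish. Let $N>G$ be the sum of its block variables.

Assign two single tests of its own to each side equation, which is possible because there are $g^3$ single tests. For each variable $\xi$, define a vector $\lambda_\xi$ indexed by the sensors:

- At a cell of a block in $\mathcal B$, it holds the coefficient of $\xi$ in that cell equation.
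- At the two sensors of a side equation, it holds the coefficient of $\xi$ and its negative.
- Elsewhere, it is zero.

We claim that every integer vector $\nu$ satisfies
$$\sum_\xi\nu_\xi\lambda_\xi\le0\ \text{ componentwise}\quad\Longrightarrow\quad\nu=0\ \text{ or }\ \|\nu\|_1>G.\tag{2}$$
Indeed, each side equation appears with both signs, so $\nu$ satisfies all of them, and hence the checksum. The left-hand sides of the cell equations are then nonpositive and sum to zero, so they all vanish. Thus $\nu$ is a solution, and Lemma 2(ii) applies.

**Constructing the votes.** Let $V$ consist of the following votes.

| # | votes | for each |
|---|---|---|
| $\nu^*_\xi$ | a vote with lead vector $\lambda_\xi$ (Lemma 3) | block variable $\xi$ |
| $\nu^*_\xi/2$ | a pair of votes for $\lambda_\xi$ (Lemma 4) | other variable $\xi$ |
| $\sigma(e)$ | a vote whose lead vector is the unit vector at $e$ (Lemma 3) | sensor $e$ |

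Since $\sum_\xi\nu^*_\xi\lambda_\xi=0$, we have $\delta_V=\sigma$.

The first and third rows contain at most $N+m^2$ votes. The second row contributes only to the references and sensors of single tests. For a single test with sensor $e$, this contribution is, up to sign, the sum of $\nu^*_\xi\lambda_\xi(e)$ over all nonblock variables. That sum is the negative of the corresponding sum over the block variables, so its absolute value is at most $N$. All margins of $V$ therefore have absolute value at most $2N+m^2\le3N$.

**Adjusting the margins.** Let $L=2G+6\le3N$, and let $\varepsilon\in\{0,1\}$ be the parity of $|V|$, which is also the parity of every margin. For each class, consider its reference or its only edge $e$. We move the margin of $e$ to $Lw(e)+\varepsilon$ in steps of two. This takes at most $2mN$ steps per class, and thus at most $m^3N$ steps in total.

In each step, we use Lemma 4 to alter a previously unaltered pair of votes that belongs to $q_1$, $q_2$, or $q_3$. These variables have disjoint sets of active tests, and a class involves candidates of at most two single tests. Hence one of the three variables can always be used. Each of them has $m^3N$ pairs, so the supply suffices.

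No lead vector has changed, so (a) holds. Every margin $D_V(e)$ is now within $2$ of $Lw(e)$. After at most $G$ deletions, it is still within $G+2<L/2$ of this value, which proves (b).

For (c), let $V'$ be the list of deleted votes, where $1\le|V'|\le G$. Suppose that $\delta_{V'}(e)\le0$ for every live sensor $e$. At all other sensors, every vote of $V$ has lead zero. Let $\nu_\xi$ count the votes in $V'$ that belong to the variable $\xi$. The votes in the third row have nonnegative lead vectors, so $\sum_\xi\nu_\xi\lambda_\xi\le0$. By (2), we get $\nu=0$.

Thus $V'$ consists of votes from the third row only, and so it has a positive lead at a live sensor. This is a contradiction. Consequently, some live sensor satisfies $\delta_W(e)=\sigma(e)-\delta_{V'}(e)<\sigma(e)$. ∎

## 6 Schulze and Ranked Pairs Attain the Bounds

It remains to design skeletons under which the voting rule checks all live sensors. Note that $gk=(1-o(1))m$ and $\log k=(1-o(1))\log m$. In Theorem 3, we therefore have
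$$G=m^{(1/2+o(1))m^2}\ \text{ if }|\mathcal B|=\tbinom g2,\qquad G=m^{(1/4+o(1))m^2}\ \text{ if }|\mathcal B|=g^2/4.$$

We specify a skeleton by its *positive edges*, i.e., its edges of positive weight. Pairs that are not mentioned have weight zero. In a list that follows the skeleton, positive edges have positive margins and are heavier than all other edges. We write $S\to T$ for the set of all edges from $S$ to $T$. Finally, let $H=J+3$ and $\omega_\tau=J+4-\tau$, so that
$$H>\omega_2>\dots>\omega_J=4.$$

**Theorem 4.** *In both winner models, there are Schulze elections with $m$ candidates in which exact control by deleting voters is feasible for budget $0$ but for none of the budgets $1,\dots,G$. Here $G=m^{(1/2+o(1))m^2}$ in the constructive case, and $G=m^{(1/4+o(1))m^2}$ in the destructive case.*

*Proof.* We distinguish the two cases.

**Case 1: Constructive control for $p$.** Let $\mathcal B$ contain all blocks, so that all sensors are live. Let $Y^*=A_1\cup\{y_\tau\mid\tau>g\}$. We use the following skeleton, where $\tau$ ranges over all tests.

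| weight | edges |
|---|---|
| $H+1$ | $p\to r_\tau$; $\;r'_\tau\to X_\tau$; $\;z\to Y^*$; from $p$ to all other idle candidates |
| $H$ | $Y^*\to p$ |
| $\omega_\tau$ | the reference and the sensors of test $\tau$ |

Let $W$ follow this skeleton. Candidate $p$ reaches each other idle candidate, each $r_\tau$, and each member of $Y^*$ along edges of weight $H+1$. No edge into $p$ has this weight, so $p$ beats all of them.

Every remaining candidate lies in one of the sets $S_\tau=\{r'_\tau\}\cup X_\tau$. The only positive edges entering $S_\tau$ are $\rho_\tau$ and sensors of later tests, which are lighter. It follows that $P(p,c)=D_W(\rho_\tau)$ for all $c\in S_\tau$.

The only positive edges leaving $S_\tau$ are the sensors of $\tau$. Let $(b,a)$ be one of largest margin. Then $P(c,p)\le D_W(b,a)$ for all $c\in S_\tau$. Equality holds for $c=b$, because $a$ reaches $p$ along edges of weight greater than $\omega_\tau$, either directly or through $A_1$.

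Hence $p$ is a winner if and only if all leads are at least $0$, and $p$ is the unique winner if and only if all leads are at least $1$. Apply Theorem 3 with $\sigma\equiv0$ or $\sigma\equiv1$, respectively. By (a) and (b), budget $0$ is feasible. By (b) and (c), the budgets $1,\dots,G$ are not.

**Case 2: Destructive control against $d$.** Let $\mathcal B$ contain the $g^2/4$ blocks $A_j\times A_i$ with $i\le g/2<j$. Define
$$X=\bigcup_{j>g/2}A_j\cup\{x_\tau\mid\tau>g\},\qquad Y=\bigcup_{i\le g/2}A_i\cup\{y_\tau\mid\tau>g\}.$$
The live sensors are exactly the sensors leading from $X$ to $Y$, and no sensor leads from $Y$ to $X$. We use the following skeleton.

| weight | edges |
|---|---|
| $3$ | $d\to X$; from $d$ to all other idle candidates except $p$; $\;z\to r_\tau$ for $\tau\ge3$; $\;z\to r'_\tau$ for $\tau\ge2$ |
| $2$ | $Y\to r_2$; $\;r_2\to p$; $\;p\to Y$; $\;r'_\tau\to r_{\tau+1}$ for $\tau<J$; $\;r'_J\to d$ |
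| $1$ | all references and sensors |

Let $W$ follow this skeleton, and let $S=Y\cup\{r_2,p\}$. Candidate $d$ reaches every other candidate outside $S$ along edges of weight $3$. No edge into $d$ has this weight, so $d$ beats all of them.

The set $S$ is strongly connected by edges of weight $2$, and the positive edges entering it are the live sensors. Every path of positive edges from $S$ to $d$ ends with $r_2,r'_2,r_3,\dots,r'_J,d$. For all $c\in S$, we thus have
$$P(d,c)=\max_{e\text{ live}}D_W(e),\qquad P(c,d)=\min_\tau D_W(\rho_\tau).$$

For the nonunique-winner model, apply Theorem 3 with $\sigma=1$ on all live sensors. By (a), all references have the same margin in $V$, and all live sensors have smaller margins. So $d$ is not a winner. After deleting between $1$ and $G$ votes, some live sensor is at least as heavy as its reference by (c). Then $d$ is a winner.

For the unique-winner model, take $\sigma\equiv0$. In $V$, candidate $d$ does not beat the members of $S$ and is thus not the unique winner. After deleting between $1$ and $G$ votes, some live sensor is strictly heavier than its reference. Then $d$ beats all other candidates. ∎

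For ranked pairs, a single election serves both goals.

**Theorem 5.** *For every fixed tie-breaking order on $m$ candidates, where $m$ is sufficiently large, there is a ranked pairs election with more than $G=m^{(1/2+o(1))m^2}$ votes and two candidates $p\ne d$ with the following property. Candidate $p$ wins, but $d$ wins after the deletion of any nonempty set of at most $G$ votes. In particular, both exact constructive and exact destructive control by deleting voters have a gap of length $G$.*

*Proof.* Let $\mathcal B$ contain all blocks. Form a sequence of *layers* as follows:

1. Start with $\{p\}$ and $A_1$.
2. For $\tau=2,\dots,g$, append $\{r_\tau\}$, $\{r'_\tau\}$, and $A_\tau$.
3. For $\tau=g+1,\dots,J$, append $\{y_\tau\}$, $\{r_\tau\}$, $\{r'_\tau\}$, and $\{x_\tau\}$.
4. End with $\{z\}$.

A *forward edge* leads from one layer to the next. All references are forward edges, and each sensor points backward across its own reference. We use the following skeleton.

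| weight | edges |
|---|---|
| $H$ | $(d,z)$ and all forward edges that are not references |
| $\omega_\tau$ | the reference and the sensors of test $\tau$ |
| $3$ | $(z,p)$ |
| $2$ | $(p,d)$ |
| $1$ | all remaining pairs that contain $p$ or $d$, directed away from $p$ or $d$ |

For a sensor $e$, let $\sigma(e)=0$ if its reference precedes it in the tie-breaking order, and $\sigma(e)=1$ otherwise. Then $e$ is considered after its reference if and only if $\delta_W(e)\ge\sigma(e)$. By Theorem 3, it suffices to prove the following for each list $W$ that follows the skeleton: If every sensor is considered after its reference, then $p$ wins, and otherwise $d$ wins.

First observe that $p$ wins if $(z,p)$ is rejected. In that case, no edge into $p$ is inserted while the positive edges are considered. All positive edges out of $p$ are therefore inserted, and every later edge into $p$ would close a cycle. In the same way, $d$ wins if $(p,d)$ is rejected.

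**Case 1: Every sensor is considered after its reference.** We show by induction that, among the edges of weight at least $4$, exactly the forward edges and $(d,z)$ are inserted. These edges form an acyclic graph, so none of them is rejected as long as no sensor has been inserted.

When a sensor $(b,a)$ of test $\tau$ is considered, all edges of weight $H$ and the references $\rho_2,\dots,\rho_\tau$ are already present. They contain a path from $a$ to $b$, so the sensor is rejected. This completes the induction. Hence $p$ reaches $z$, the edge $(z,p)$ is rejected, and $p$ wins.

**Case 2: Some sensor $(b,a)$ is considered before its reference $\rho_\tau$.** The edges of weight $H$ come first and are all inserted. Suppose that all references are inserted as well. Since the final graph is acyclic, no sensor is ever inserted. When $(b,a)$ is considered, the graph thus contains only forward edges and $(d,z)$, and it does not yet contain $\rho_\tau$. So there is no path from $a$ to $b$, and $(b,a)$ is inserted, a contradiction.

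Hence some reference is rejected. Every path from $p$ to $z$ along edges of weight at least $4$ uses all references, so $(z,p)$ is inserted. The path $d,z,p$ now causes $(p,d)$ to be rejected, and $d$ wins. ∎

The lists in Theorem 3 can be made arbitrarily long. For sufficiently long lists, Theorem 2 guarantees that control becomes feasible again at some larger budget. Table 1 therefore remains valid if one counts only gaps that lie between two feasible budgets.

## 7 Conclusion and Future Work

We have determined how long exact control by deletion can remain impossible in Schulze and ranked pairs elections once it has been possible. For deleting candidates, exact and nonexact control have the same answer at every admissible budget (Section 3). For deleting voters, the longest gaps are finite but superexponential in the number of candidates, and our upper and lower bounds have the same leading constant in the exponent (Sections 4 and 6). This constant measures how many pairwise comparisons can be critical at once. The defeat of a Schulze candidate is certified by one path and one cut, whereas the other three goals can depend on almost all pairs.

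Our results are asymptotic and concern very large electorates. The exact gap lengths for small $m$ remain open. It would also be interesting to know how large an electorate can be if a candidate wins it but wins none of its nonempty proper subelectorates. Theorem 2 gives an upper bound, but our construction controls only deletions of at most $G$ votes. Finally, Theorem 3 does not refer to any voting rule, so it may be useful for other rules based on the weighted majority graph.

## Ethical Statement

This work is theoretical and uses no data about actual voters. Its results describe worst-case sensitivity to abstention and should not be read as predictions about real elections.

## References

- N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160, 1997.
- J. Bartholdi III, C. Tovey, and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling*, 16(8/9):27–40, 1992.
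- G. Erdélyi, M. Neveling, C. Reger, J. Rothe, Y. Yang, and R. Zorn. Towards completing the puzzle: Complexity of control by replacing, adding, and deleting candidates or voters. *Autonomous Agents and Multi-Agent Systems*, 35:41, 2021.
- Z. Fitzsimmons and E. Hemaspaandra. Complexity of conformant election manipulation. arXiv:2307.11689, 2023.
- J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.
- E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence*, 171(5–6):255–285, 2007.
- L. Hemaspaandra, R. Lavaee, and C. Menton. Schulze and ranked-pairs voting are fixed-parameter tractable to bribe, manipulate, and control. In *Proc. AAMAS*, 2013.
- C. Maushagen, D. Niclaus, P. Nüsken, J. Rothe, and T. Seeger. Toward completing the picture of control in Schulze and ranked pairs elections. In *Proc. IJCAI*, pages 2940–2948, 2024. Supplementary material in arXiv:2405.08956.
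- D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4):608–610, 1953.
- C. Menton and P. Singh. Control complexity of Schulze voting. In *Proc. IJCAI*, 2013.
- D. Parkes and L. Xia. A complexity-of-strategic-behavior comparison between Schulze's rule and ranked pairs. In *Proc. AAAI*, 2012.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- M. Schulze. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. *Social Choice and Welfare*, 36(2):267–303, 2011.
- N. Tideman. Independence of clones as a criterion for voting rules. *Social Choice and Welfare*, 4(3):185–206, 1987.

## A Deferred Proofs from Section 5

**Proof of Lemma 3.** Reversing a vote negates its lead vector. We may thus assume that $\lambda$ is a staircase on a block $A_j\times A_i$.

Start with $A_1$ and insert the groups $A_\tau$, for $\tau=2,\dots,g$, as contiguous segments. Place $A_\tau$ at the bottom if $i<\tau<j$, and at the top otherwise. Rank $r_\tau$ above $r'_\tau$ exactly if $A_\tau$ was placed at the top. Every sensor in a block now has the same margin as its reference, so all leads on blocks are zero. Moreover, $A_j$ lies immediately above $A_i$.

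Since the row supports of the staircase form a chain, we can order $A_i$ so that each of them is an initial segment. Within the segment $A_j\cup A_i$, place each $b\in A_j$ below exactly those members of $A_i$ that lie in the support of its row. As $r_j$ is ranked above $r'_j$, the leads on this block now equal $\lambda$. No other lead has changed.

Finally, the reference and the sensor of a single test are disjoint pairs of candidates that occur in no other test. We can orient them so as to obtain any lead in $\{0,\pm1\}$. All candidates outside the groups are ranked below the groups, in any order that respects the chosen orientations. ∎

**Proof of Lemma 4.** For each active test, write its reference and its sensor as two segments of two candidates each, ordered so that the lead is as prescribed by $\lambda$. Let $T_1,\dots,T_s$ be all these segments.

On the remaining candidates, the references and sensors form a strict partial order, in which the tail of each such edge lies above its head. Let $\pi$ be a linear extension of this order, and let $\pi'=\pi$ for now. Consider the two votes
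$$\pi\;T_1\cdots T_s\qquad\text{and}\qquad T_s\cdots T_1\;\overleftarrow{\pi'},$$
where the arrow denotes reversal and each $T_i$ keeps its internal order. Both votes have lead vector $\lambda$. Their contributions cancel on all pairs except the $T_i$, which proves the first assertion.

For the second assertion, we choose $\pi$ and $\pi'$ so that they differ exactly on the class $K$.

- Suppose that $K$ is a single pair outside the tests. Its two candidates are incomparable in the partial order, so some linear extension $\pi$ makes them adjacent. Swap them to obtain $\pi'$.
- Suppose that $K$ is a single test. Choose $\pi$ so that the candidates of its reference are adjacent, as are those of its sensor. Swap both pairs to obtain $\pi'$.
- Suppose that $K$ is a test $\tau\le g$. Choose $\pi$ so that $A_\tau,\dots,A_1$ are consecutive and $r_\tau,r'_\tau$ are adjacent. To obtain $\pi'$, move $A_\tau$ directly below $A_1$ and swap $r_\tau$ with $r'_\tau$.

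In each case, all leads of $\pi$ and $\pi'$ are zero, so both votes still have lead vector $\lambda$. Their joint margins on $K$ are now either all $2$ or all $-2$, and all other classes are unaffected. Exchanging the roles of $\pi$ and $\pi'$ gives the opposite sign. ∎
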